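\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2cm,bottom=3cm,left=2cm,right=2cm]{geometry}
\usepackage{hyperref}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb R}\newcommand{\CC}{\mathbb C}\newcommand{\KK}{\mathbb K}
\newcommand{\cM}{\mathcal M}\newcommand{\cN}{\mathcal N}\newcommand{\cX}{\mathcal X}
\newcommand{\fD}{\mathfrak D}
\newcommand{\bA}{\mathbf A}\newcommand{\bB}{\mathbf B}\newcommand{\bC}{\mathbf C}
\newcommand{\bD}{\mathbf D}\newcommand{\bG}{\mathbf G}\newcommand{\bH}{\mathbf H}
\newcommand{\bI}{\mathbf I}\newcommand{\bQ}{\mathbf Q}\newcommand{\bS}{\mathbf S}
\newcommand{\bT}{\mathbf T}\newcommand{\bU}{\mathbf U}\newcommand{\bV}{\mathbf V}
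\newcommand{\bW}{\mathbf W}\newcommand{\bX}{\mathbf X}\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}\newcommand{\bv}{\mathbf v}
\newcommand{\bPi}{\mathbf\Pi}\newcommand{\bPhi}{\mathbf\Phi}

\title{On the Joint, Real and Algebraic Block-Circulant SVD\\ on the Unit Circumference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rectangular matrix that is holomorphic on the unit circumference is known to be para-unitarily equivalent to a direct sum of pseudo-circulant matrices and a zero block. We strengthen this theorem in three directions. First, one pair of holomorphic para-unitary matrices reduces an arbitrary family of such matrices, of a common size, to block pseudo-circulant summands whose symbols are irreducible at all but finitely many frequencies. This decomposition is the finest possible and is essentially unique. Second, real Laurent coefficients can always be preserved if two further kinds of blocks are admitted, and both are needed already for single $2\times2$ matrices. Third, for rational data the factors can be chosen algebraic. For complex families, and for single real matrices, we find the smallest extension of the field of rational functions, closed under para-Hermitian conjugation, over which they exist. In particular, a rational matrix with no poles on the circumference has a pseudo-circulant SVD with rational factors exactly when its squared singular values are rational in some root $z^{1/L}$.
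\end{abstract}

\section{Introduction}

A broadband multiple-input multiple-output (MIMO) channel is described by a matrix of transfer functions. A singular value decomposition (SVD) of this matrix supplies a lossless precoder and a lossless equaliser that split the channel into independent parts. Its usefulness depends on the class of functions to which the factors belong, and this has motivated an existence theory for analytic factorizations \cite{WPPC18,BN23,WPBPM24,B24}.

Let $\bA(z)$ be an $M\times N$ matrix, holomorphic on the unit circumference $S^1$, and write $z=e^{j\Omega}$ and $\bA^P(z):=\bA(1/\overline z)^H$. A square matrix is \emph{para-Hermitian} if $\bA^P=\bA$ and \emph{para-unitary} if $\bA^P\bA=\bI$. It is shown in \cite{BN23,WPBPM24} that $\bA$ has an SVD that is analytic in $z^{1/L}$ for some $L$. The root cannot be avoided in general, because the shift $\Omega\mapsto\Omega+2\pi$ permutes the squared singular values; those in an orbit of length $k$ are called \emph{$k$-multiplexed}. Following the para-Hermitian case \cite{WPPC18,BN23}, Barbarino \cite[Theorem 4]{B24} proved that there is nevertheless a holomorphic factorization
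\begin{equation}\label{eq:source}
\bA(z)=\bU(z)\bC(z)\bV^P(z)
\end{equation}
with $\bU,\bV$ para-unitary, where $\bC$ is the direct sum of a zero block and of one \emph{pseudo-circulant} block
\begin{equation}\label{eq:pc}
\begin{bmatrix}
\phi_0 & z^{-1}\phi_{k-1}&\cdots& z^{-1}\phi_1\\
\phi_1&\phi_0&\ddots&\vdots\\
\vdots&\ddots&\ddots&z^{-1}\phi_{k-1}\\
\phi_{k-1}&\cdots&\phi_1&\phi_0
\end{bmatrix}
\end{equation}
for each nonzero orbit, counted with multiplicity. The block \eqref{eq:pc} is the multiplexed form of the scalar system $s(w)=\sum_l w^{-l}\phi_l(w^k)$, which we call its \emph{symbol}.

This theorem concerns one channel at a time. It may return complex filters for a real channel, and it says nothing about the nature of the factors when $\bA$ is polynomial or rational. We address these three points.

We begin by replacing $\bA$ with an arbitrary family $(\bA_\alpha)$ of holomorphic $M\times N$ matrices. Theorem~\ref{th:joint} gives
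$$\bA_\alpha(z)=\bU(z)\bC_\alpha(z)\bV^P(z)\qquad\text{for all }\alpha,$$
with $\bU,\bV$ independent of $\alpha$. The blocks of $\bC_\alpha$ have the form \eqref{eq:pc} with matrices in place of the $\phi_l$. Their symbols are as small as they can be: outside finitely many frequencies they cannot be split even by constant unitary matrices chosen separately at each frequency. The decomposition is the finest possible and is essentially unique. For a family with one member it is \eqref{eq:source}.

We then turn to real Laurent coefficients. The real version of \eqref{eq:source} is false. Theorem~\ref{th:real} shows that it becomes true, for arbitrary families, once two more kinds of blocks are allowed. It also characterizes the single matrices for which the new blocks are not needed.

Finally we consider rational data, with no poles on $S^1$. The factors can then be taken algebraic. Theorem~\ref{th:field} identifies the smallest field over which they exist, for complex families and for single real matrices. For one matrix this field is generated by the polyphase components of the squared singular values, so that finding and normalizing the singular vectors requires no further irrationality. In particular, \eqref{eq:source} holds with rational factors if and only if the squared singular values are rational in some $z^{1/L}$. On the way we obtain the finest rational block-diagonal form of every such rational family (Theorem~\ref{th:finest}).

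Several of our tools are borrowed. For constant matrices, the finest simultaneous SVD was obtained through matrix $*$-algebras by Maehara and Murota \cite{MM11}. Trace criteria for unitary equivalence go back to Specht; see \cite{J15,FHS17}. Passing from similarity to unitary similarity by a polar decomposition is classical, and self-adjoint matrices over formally real fields are studied in \cite{Wa76}. Local diagonalization theorems over power series rings, also in the real case, are in \cite{PR20}. The diagonalization of pseudo-circulant matrices is taken from \cite{BN23,B24}. To carry these arguments out globally on $S^1$, inside a prescribed field of algebraic functions, we use the theorems of Witt and Tsen on function fields of curves.

\section{Function Fields on the Unit Circumference}

Let $\cM$ be the field of functions $f(\Omega)$ that are meromorphic near the real line and $2\pi L$ periodic for some positive integer $L$. It has three automorphisms, given for real $\Omega$ by
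$$f^P(\Omega)=\overline{f(\Omega)},\qquad (\tau f)(\Omega)=f(\Omega+2\pi),\qquad(\rho f)(\Omega)=\overline{f(-\Omega)}.$$
The first commutes with the other two, and $\rho\tau\rho=\tau^{-1}$. We call the functions $\tau^mf$ the \emph{shifts} of $f$. The fixed field $\cM_\CC$ of $\tau$ consists of the functions of $z=e^{j\Omega}$ that are meromorphic on $S^1$. Since $\rho$ conjugates Laurent coefficients, the fixed field $\cM_\RR$ of $\tau$ and $\rho$ consists of those with real coefficients. Let $\cN\subset\cM$ be the subfield of elements algebraic over $\CC(z)$, and put $\cN_\KK=\cN\cap\cM_\KK$ for $\KK\in\{\RR,\CC\}$.

We call a field $F$ \emph{admissible}, with constants $\KK$, if either $F=\cM_\KK$, or $F$ is stable under $P$ and $\KK(z)\subseteq F\subseteq\cN_\KK$. A matrix is \emph{over $F$} if its entries lie in $F$. The entries of a para-unitary matrix over $\cM$ are bounded by $1$ on the real line, so they have no poles there. We may therefore divide freely: the para-unitary factors we obtain are automatically holomorphic.

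\begin{theorem}[{\cite[Theorem 3.7]{BN23}}]\label{th:rellich}
A para-Hermitian matrix $\bH$ over $\cM_\CC$ is diagonalizable over $\cM$, and its eigenvalues satisfy $\lambda=\lambda^P$.
\end{theorem}

The theorem is stated in \cite{BN23} for holomorphic entries; poles are removed by a scalar factor $rr^P$ with $r$ a polynomial. The shifts of an eigenvalue are again eigenvalues. If $\bH$ is over an admissible $F$, then the homomorphism $F[\bH]\to F(\lambda)$, $q(\bH)\mapsto q(\lambda)$, commutes with $P$.

\subsection{Multiplexing and Reflections}

Put $F_L:=F(j,e^{j\Omega/L})$. Every $2\pi L$ periodic $f\in\cM$ has a unique polyphase expansion
$$
f=\sum_{l=0}^{L-1}e^{-jl\Omega/L}\phi_l,\qquad \phi_l=\frac1L\sum_{m=0}^{L-1}\tau^m\big(e^{jl\Omega/L}f\big)\in\cM_\CC .
$$
Moreover $\phi_l=x_l+jy_l$, where $x_l=(\phi_l+\rho\phi_l)/2$ and $y_l=(\phi_l-\rho\phi_l)/2j$ lie in $\cM_\RR$. We call the $\phi_l$ the \emph{$\CC$-components} of $f$, and the $x_l,y_l$ its \emph{$\RR$-components}. The nonzero components do not depend on the choice of $L$, and they are algebraic when $f$ is. For any field $F$ with $\KK(z)\subseteq F\subseteq\cM_\KK$, uniqueness of the expansion gives
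\begin{equation}\label{eq:comp}
f\in F_L\iff\text{the $\KK$-components of $f$ lie in }F .
\end{equation}
In particular, the union of the fields $F_L$ is $\cM$ when $F=\cM_\KK$, and is $\cN$ when $F=\cN_\KK$.

\begin{lemma}\label{le:galois}
Let $F$ be admissible. Every field between $F$ and $F_L$ is mapped by a power of $\tau$ onto one of the following, where $k$ divides $L$:
\begin{itemize}
\item[\rm(I)] $F(w)$ with $w=e^{j\Omega/k}$, so that $w^k=z$;
\item[\rm(II)] only for $\KK=\RR$: $F(w)$ with $w=e^{j(\Omega-\pi)/k}$, so that $w^k=-z$;
\item[\rm(III)] only for $\KK=\RR$: $F(j,w)$ with $w=e^{j\Omega/k}$.
\end{itemize}
Their degrees over $F$ are $k$, $k$ and $2k$. For $\KK=\RR$, an intermediate field fixed pointwise by $\rho$ is itself of type {\rm(I)}.
\end{lemma}

\begin{proof}
The degrees are as stated because $w$ has $k$ distinct shifts and, for $\KK=\RR$, the automorphism $\rho$ fixes $F(e^{j\Omega/k})$ but not $j$. For $\KK=\CC$ the extension $F_L/F$ is thus Galois with group $\langle\tau\rangle$ of order $L$, and the subgroup $\langle\tau^k\rangle$ has fixed field (I).

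For $\KK=\RR$ it is Galois with the dihedral group $\langle\tau,\rho\rangle$ of order $2L$. The subgroups are $\langle\tau^k\rangle$ and $\langle\tau^k,\tau^m\rho\rangle$, and conjugation by $\tau$ changes $m$ by $2$. Up to such conjugations we are left with $\langle\tau^k,\rho\rangle$, $\langle\tau^k,\tau^{-1}\rho\rangle$ and $\langle\tau^k\rangle$. These fix (I), (II) and (III) respectively, and comparing indices with degrees shows that they fix nothing more. A subgroup containing $\rho$ is of the first kind.
\end{proof}

\subsection{Normalization Without Square Roots}

A vector $\bv$ is usually normalized by dividing by $\sqrt{\bv^P\bv}$, which enlarges the field. It is enough, however, to divide by any $s$ with $ss^P=\bv^P\bv$. Such an $s$ can be found without leaving the field, thanks to the following theorem.

\begin{theorem}[Witt \cite{W34}, {\cite[Satz 22]{W37}}]\label{th:witt}
Let $E_0$ be a finitely generated field of transcendence degree one over $\RR$. A nondegenerate quadratic form over $E_0$ in at least three variables that is indefinite for every ordering of $E_0$ has a nontrivial zero.
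\end{theorem}

From now on $\delta:=z-z^{-1}$, so that $\delta^P=-\delta$.

\begin{lemma}\label{le:norm}
Let $F$ be admissible and $E=F(\lambda)$, where $\lambda=\lambda^P\in\cM$ is algebraic over $F$. For every $\bv\in E^n$ there is $s\in E$ with $\bv^P\bv=ss^P$. Hence every subspace of $E^n$ has an orthonormal basis over $E$.
\end{lemma}

\begin{proof}
Let $\bv\ne0$, so that $a:=\bv^P\bv\neq0$. The last assertion follows from the first by the Gram--Schmidt process.

Suppose $F=\cM_\KK$. By Lemma~\ref{le:galois} and its proof, a real affine change of the variable $\Omega$ turns $E$ into $\cM_\CC$ or $\cM_\RR$, and such a change respects $P$. As $a\ge0$ on $S^1$, its finitely many zeros and poles $z_i\in S^1$ have even orders $2n_i$. Put $r=\prod_i(z-z_i)^{n_i}$. Then $a/(rr^P)$ is holomorphic and positive on $S^1$, and we take $s=r\sqrt{a/(rr^P)}$. If $\rho a=a$, then $r$ and the positive square root are both fixed by $\rho$.

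Otherwise $E\subseteq\cN$. Let $E'\subseteq E$ be generated over $\RR(z)$ by the entries of $\bv$ and $\bv^P$, and let $E_0$ be the fixed field of $P$ in $E'$. It is a finite extension of $\RR(z+z^{-1})$, it contains $d:=\delta^2$, and $E'=E_0\oplus\delta E_0$. Writing the entries of $\bv$ as $x_i+\delta y_i$ with $x_i,y_i\in E_0$, we get
$$a=\sum_i(x_i^2-dy_i^2).$$
In every ordering of $E_0$, therefore, $d>0$ or $a>0$, and the form $x^2-dy^2-at^2$ is indefinite. By Theorem~\ref{th:witt} it has a nontrivial zero over $E_0$. Here $t\ne0$, because $d$ is not a square in $E_0$. Take $s=(x+\delta y)/t$.
\end{proof}

\begin{example}\label{ex:r}
Positivity on $S^1$ alone would not suffice. The function $r=\sqrt{1+\cos^2(\Omega/2)}$ is positive and satisfies $r^2=(z^2+6z+1)/(4z)$, so $F=\CC(z,r)$ is admissible and quadratic over $\CC(z)$. The automorphism $r\mapsto-r$ of $F$ commutes with $P$. An identity $r=ss^P$ in $F$ would thus make $-r$ nonnegative too. \hfill$\triangle$
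\end{example}

Lemma~\ref{le:norm} yields a polar decomposition whose second factor is normal instead of positive.

\begin{lemma}\label{le:polar}
An invertible matrix $\bT$ over an admissible field $F$ can be written as $\bT=\bQ\bD$, with $\bQ$ para-unitary over $F$ and $\bD\in F[\bT^P\bT]$. If $\bT\bX=\bY\bT$ and $\bT\bX^P=\bY^P\bT$, then also $\bQ\bX=\bY\bQ$.
\end{lemma}

\begin{proof}
Let $\bH=\bT^P\bT$. By Theorem~\ref{th:rellich} its minimal polynomial over $F$ is squarefree and splits over $\cM$. Choose one root $\lambda_i$ of each irreducible factor. Then $q(\bH)\mapsto(q(\lambda_i))_i$ is an isomorphism $F[\bH]\to\prod_iF(\lambda_i)$ commuting with $P$.

By Lemma~\ref{le:norm}, $\lambda_i$ has an eigenvector $\bv$ over $F(\lambda_i)$ with $\bv^P\bv=1$. By the same lemma,
$$\lambda_i=(\bT\bv)^P(\bT\bv)=s_is_i^P\qquad\text{for some }s_i\in F(\lambda_i).$$
The matrix $\bD\in F[\bH]$ corresponding to $(s_i)_i$ satisfies $\bD^P\bD=\bH$, so $\bQ=\bT\bD^{-1}$ is para-unitary.

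Finally, the two relations give $\bH\bX=\bT^P\bY\bT=\bX\bH$. Hence $\bD$ commutes with $\bX$, and $\bQ\bX=\bT\bX\bD^{-1}=\bY\bQ$.
\end{proof}

\section{Finest Block-Diagonal Decomposition}

Here we split a family as far as a given field allows, without yet describing the blocks. A \emph{family} $(\bA_\alpha)$ consists of matrices of one size $M\times N$, holomorphic on $S^1$ and indexed by any nonempty set. Two families are \emph{equivalent over $F$} if $\bB_\alpha=\bU^P\bA_\alpha\bV$ for all $\alpha$, with $\bU,\bV$ para-unitary over $F$. A \emph{word} in the family is a finite product of the matrices
\begin{equation}\label{eq:letters}
\begin{bmatrix}\bI_M&0\\0&0\end{bmatrix},\qquad
\begin{bmatrix}0&\bA_\alpha\\0&0\end{bmatrix},\qquad
\begin{bmatrix}0&0\\\bA_\alpha^P&0\end{bmatrix}.
\end{equation}
If the family is over $F$, these matrices make $F^{M+N}$ a module over the free $F$-algebra with one letter for each of them. The family is \emph{irreducible over $F$} if this module is simple. We allow the \emph{null} irreducible families of sizes $1\times0$ and $0\times1$, which contribute a zero row or a zero column to a direct sum. The endomorphisms of the module form the \emph{commutant}
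$$\fD=\{\diag(\bX,\bY):\ \bX\bA_\alpha=\bA_\alpha\bY,\ \ \bY\bA_\alpha^P=\bA_\alpha^P\bX\ \text{ for all }\alpha\},$$
which is an $F$-algebra stable under $P$.

\begin{theorem}\label{th:finest}
Let $F$ be admissible and let $(\bA_\alpha)$, $(\bB_\alpha)$ be families of the same size over $F$.
\begin{itemize}
\item[\rm(a)] The family $(\bA_\alpha)$ is equivalent over $F$ to a direct sum of families irreducible over $F$. The summands are unique up to order and equivalence over $F$.
\item[\rm(b)] The following are equivalent: the two families are equivalent over $F$; the constant families $(\bA_\alpha(z_0))$ and $(\bB_\alpha(z_0))$ are unitarily equivalent for infinitely many $z_0\in S^1$; corresponding words have equal traces.
\item[\rm(c)] If a single non-null matrix $\bA$ is irreducible over $F$, then it is square and invertible over $F$, and the characteristic polynomial of $\bA^P\bA$ is irreducible over $F$. Its commutant is $F[\diag(\bA\bA^P,\bA^P\bA)]$, and it is equivalent over $F$ to a normal matrix.
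\end{itemize}
\end{theorem}

\begin{proof}
(a) A submodule has the form $\mathcal L_1\oplus\mathcal L_2$ with $\mathcal L_1\subseteq F^M$ and $\mathcal L_2\subseteq F^N$. The set \eqref{eq:letters} is stable under $P$, and $\bv^P\bv\ne0$ for $\bv\ne0$, so the orthogonal complement is a complementary submodule. Thus $F^{M+N}$ is an orthogonal sum of simple submodules. Orthonormal bases of their two parts, given by Lemma~\ref{le:norm}, form the columns of $\bU$ and $\bV$.

If two families have isomorphic modules, Lemma~\ref{le:polar} replaces the isomorphism by a para-unitary one. It is block diagonal, since it respects the first matrix in \eqref{eq:letters}. The families are therefore equivalent over $F$. Uniqueness now follows from the Jordan--H\"older theorem.

(b) The first condition implies the second. The second implies the third by the identity theorem, as the traces are holomorphic on the compact set $S^1$. In characteristic zero, two finite-dimensional semisimple modules with the same traces are isomorphic \cite[Chapter XVII, \S3]{L02}. So the third condition implies the first, by the previous paragraph.

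(c) The submodules $0\oplus\ker\bA$ and $\ker\bA^P\oplus0$ must vanish, so $\bA$ is square and invertible. If $\mathcal L\subseteq F^N$ is invariant under $\bA^P\bA$, then $\bA\mathcal L\oplus\mathcal L$ is a submodule. Hence $\bA^P\bA$ has no proper nonzero invariant subspace, and its characteristic polynomial is irreducible.

If $\diag(\bX,\bY)\in\fD$, then $\bY$ commutes with $\bA^P\bA$. So $\bY=q(\bA^P\bA)$ for some polynomial $q$ over $F$, and $\bX=\bA\bY\bA^{-1}=q(\bA\bA^P)$. Conversely, all such pairs lie in $\fD$. The last claim is Lemma~\ref{le:polar}.
\end{proof}

Taking $F=\KK(z)$ gives a decomposition by realizable filters.

\begin{corollary}
Let $\bA$ be a matrix over $\KK(z)$ with no poles on $S^1$. There are para-unitary $\bU,\bV$ over $\KK(z)$ such that $\bU^P\bA\bV$ is a direct sum of normal blocks and a zero block. The sizes of the normal blocks are the degrees of the irreducible factors, other than $t$, of $\det(t\bI-\bA^P\bA)$ over $\KK(z)$, and none of them can be split over $\KK(z)$. Moreover, every matrix over $\KK(z)$ of the same size that has the same singular values as $\bA$ at each point of $S^1$ is equivalent to $\bA$ over $\KK(z)$.
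\end{corollary}

The factors can be made causal and stable, by multiplying both by one scalar all-pass function that cancels their poles in $|z|>1$ and at infinity.

\begin{example}
The scalars $2+z^{-1}$ and $1+2z^{-1}$ have the same modulus on $S^1$, but their ratio is not a monomial. So in the last statement of the corollary the factors cannot be required to be Laurent polynomials, even for polynomial data. \hfill$\triangle$
\end{example}

\section{Joint Pseudo-Circulant Decomposition}

We now determine the shape of the irreducible blocks. The idea is that a matrix is block pseudo-circulant exactly when it commutes with a cyclic shift, and that Lemma~\ref{le:galois} produces such a shift inside the commutant.

For $\varepsilon=\pm1$, let $w$ be the root of $w^k=\varepsilon z$ chosen in Lemma~\ref{le:galois}, and let
$$\bPi=\bPi_{k,\varepsilon}:=\begin{bmatrix}0&\varepsilon z^{-1}\\ \bI_{k-1}&0\end{bmatrix}.$$
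This is a para-unitary companion matrix of $t^k-\varepsilon z^{-1}$. So $w^{-1}\mapsto\bPi$ defines an isomorphism $F(w)\to F[\bPi]$ commuting with $P$. For a matrix $\bS(w)=\sum_{l=0}^{k-1}w^{-l}\bPhi_l(z)$, with the $\bPhi_l$ over $F$, put
$$[\bS]_{k,\varepsilon}:=\sum_{l=0}^{k-1}\bPi^l\otimes\bPhi_l(z),\qquad [\bS]_k:=[\bS]_{k,1}.$$
Then $[\bS]_k$ is \eqref{eq:pc} with $\bPhi_l$ in place of $\phi_l$, and $[\bS]_{k,-1}$ has $-z^{-1}$ in place of $z^{-1}$. The map $\bS\mapsto[\bS]_{k,\varepsilon}$ is injective and respects sums, products and $P$. The symbol $\bS$ is holomorphic in $w$ on $S^1$ if and only if $[\bS]_{k,\varepsilon}$ is holomorphic in $z$. A companion matrix commutes only with polynomials in itself, so the image of the map consists of all $\bC$ over $F$ with $(\bPi\otimes\bI)\bC=\bC(\bPi\otimes\bI)$.

Let $\omega=e^{2\pi j/k}$. The columns of the para-unitary matrix $\bW=k^{-1/2}[(\omega^mw)^l]_{l,m=0}^{k-1}$ are eigenvectors of $\bPi$. As in \cite{BN23,B24}, it follows that
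\begin{equation}\label{eq:diag}
(\bW\otimes\bI)^P\,[\bS]_{k,\varepsilon}\,(\bW\otimes\bI)=\bigoplus_{m=0}^{k-1}\bS(\omega^mw).
\end{equation}
When $\KK=\RR$ and $\bT=\bX+j\bY$, with $\bX,\bY$ over $F(w)$, we also put
$$\bT^\RR:=\begin{bmatrix}\bX&-\bY\\\bY&\bX\end{bmatrix},\qquad \bG:=\begin{bmatrix}0&-1\\1&0\end{bmatrix}.$$
This map too is injective and respects sums, products and $P$. Its image consists of the matrices over $F(w)$ that commute with $\bG\otimes\bI$.

We call a family of symbols $(\bS_\alpha(w))$, with at least one row and one column, \emph{generically irreducible} if for all but finitely many $w_0\in S^1$ the constant family $(\bS_\alpha(w_0))$ has only scalars in its commutant. This means that no pair of constant unitary matrices splits it. By the ordinary SVD, a single generically irreducible symbol is a nonzero scalar function.

The module maps between two families are the solutions of a linear system in finitely many unknowns, with holomorphic coefficients. Looking at a nonzero minor of maximal order gives the following principle.
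\begin{itemize}
\item[$(\star)$] The dimension of the space of module maps does not change when the field is enlarged. At all but finitely many points of the circumference it equals the dimension of the same space for the constant families.
\end{itemize}
In particular, generic irreducibility means that the commutant over $\cM$ is scalar. Note also that a family whose commutant is a field is irreducible, because the orthogonal projector onto a submodule lies in the commutant.

\begin{lemma}\label{le:form}
Let $(\bA_\alpha)$ be non-null and irreducible over an admissible field $F$, with commutant $\fD$.
\begin{itemize}
\item[\rm(a)] There is a para-Hermitian $\bH\in\fD$ such that $F[\bH]$ is a field and is its own centralizer in $\fD$.
\item[\rm(b)] Suppose that such an $\bH$ has an eigenvalue $\lambda$ in some $F_L$, and shift $\lambda$ so that $F(\lambda)$ is one of the fields in Lemma~\ref{le:galois}. Then the family is equivalent over $F$ to
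$$([\bS_\alpha]_{k,1}),\qquad([\bS_\alpha]_{k,-1}),\qquad([\bT_\alpha^\RR]_{k,1})$$
in cases {\rm(I)}, {\rm(II)}, {\rm(III)} respectively. The symbols $(\bS_\alpha)$ or $(\bT_\alpha)$ are over $F(\lambda)$ and are generically irreducible.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By Schur's lemma $\fD$ is a division algebra. Every $P$-stable $F$-subspace of $\fD$ is spanned by para-Hermitian matrices, since $\bX+\bX^P$ and $\delta(\bX-\bX^P)$ are para-Hermitian. Let $E\supseteq F\bI$ be a $P$-stable subfield of $\fD$ of largest dimension. Its centralizer is $P$-stable. If the centralizer were larger than $E$, it would contain a para-Hermitian matrix outside $E$, and adjoining this matrix would contradict maximality.

The para-Hermitian elements of $E$ form a finite extension of the fixed field of $P$ in $F$. A primitive element $\bH$ of this extension satisfies $E=F[\bH]$.

(b) Let $\Delta=F[\bPi_{k,\varepsilon}]$ and $d=k$ in cases (I) and (II). Let $\Delta=F[\bPi_{k,1}\otimes\bI_2,\ \bI_k\otimes\bG]$ and $d=2k$ in case (III). Then $\Delta$ is a field of $d\times d$ matrices, of degree $d$ over $F$. We have isomorphisms $\Delta\cong F(\lambda)\cong F[\bH]$ commuting with $P$. Write their composition as $g\mapsto\diag(\bX_g,\bY_g)$.

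The matrices $\bX_g$ make $F^M$ a vector space over $\Delta$, of dimension $M/d$, and so do the matrices $g\otimes\bI_{M/d}$. Hence one invertible matrix over $F$ conjugates $\bX_g$ to $g\otimes\bI$ for all $g$. Since $\bX_{g^P}=\bX_g^P$, Lemma~\ref{le:polar} lets us take it para-unitary. The same holds for the $\bY_g$. After these two changes of basis,
$$(g\otimes\bI)\bA_\alpha=\bA_\alpha(g\otimes\bI)\qquad\text{for all }g\in\Delta\text{ and all }\alpha.$$
By the description of the two images above, this is the stated form.

Take an element of the commutant of the symbols over $F(\lambda)$, and apply $[\,\cdot\,]_{k,\varepsilon}$, or $[(\,\cdot\,)^\RR]_{k,1}$, to its two diagonal blocks. The result lies in $\fD$. It commutes with $F[\bH]$, which is the image of the scalars, so it lies in $F[\bH]$. By injectivity the element we started from is scalar. Now $(\star)$ gives generic irreducibility.
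\end{proof}

The next lemma ensures that, over the complex numbers, the integer $k$ is the true multiplexing index of the symbols.

\begin{lemma}\label{le:comm}
If $F$ is admissible with $\KK=\CC$, the commutant $\fD$ of a non-null irreducible family is commutative.
\end{lemma}

\begin{proof}
For $F\subseteq\cN_\CC$ this is Tsen's theorem: every finite-dimensional division algebra over an algebraic extension of $\CC(z)$ is commutative \cite[\S6.2]{GS06}.

Let $F=\cM_\CC$. By Lemmas~\ref{le:form}(a) and~\ref{le:galois}, $\fD$ has a self-centralizing subfield $F[\bZ]\cong F(w)$, where $\bZ$ corresponds to $w$, is para-unitary, and satisfies $\bZ^k=z\bI$. Suppose $\fD\ne F[\bZ]$. The $F$-linear map $\bX\mapsto\bZ^{-1}\bX\bZ$ on $\fD$ has finite order and is not the identity. So there are $\bY\in\fD\setminus\{0\}$ and a root of unity $\xi$, of order $n>1$ dividing $k$, with
$$\bY\bZ=\xi\bZ\bY.$$
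Then also $\bY\bZ^P=(\xi\bZ)^P\bY$. By Lemma~\ref{le:polar} we may replace $\bY$ by its para-unitary factor, which lies in $\fD$.

The matrix $\bY^n$ commutes with $\bZ$, so it corresponds to some $b\in F(w)$ with $bb^P=1$. It also commutes with $\bY$, so $b(\xi w)=b(w)$. Thus $b$ is a holomorphic function of $w^n$ on $S^1$, of modulus one. If $r$ is its winding number in the variable $w^n$, then $bw^{-nr}$ has a holomorphic logarithm in that variable. Hence $b=w^{nr}c^n$, where $c\in F(w)$ and $c(\xi w)=c(w)$.

The matrix $\bC\in F[\bZ]$ corresponding to $c$ commutes with $\bY$ and $\bZ$. Therefore $\bY':=\bY\bZ^{-r}\bC^{-1}$ satisfies $(\bY')^n=\gamma\bI$ for a root of unity $\gamma$. The polynomial $t^n-\gamma$ splits over $\CC$ and $\fD$ has no zero divisors, so $\bY'$ is scalar. Then $\bY$ commutes with $\bZ$, a contradiction.
\end{proof}

\begin{theorem}\label{th:joint}
For every family $(\bA_\alpha)$ of $M\times N$ matrices holomorphic on $S^1$, there are holomorphic para-unitary matrices $\bU(z),\bV(z)$ such that
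\begin{equation}\label{eq:joint}
\bU^P\bA_\alpha\bV=[\bS_{\alpha,1}]_{k_1}\oplus\dots\oplus[\bS_{\alpha,R}]_{k_R}\oplus\mathbf 0\qquad\text{for all }\alpha,
\end{equation}
where the zero block may be rectangular or empty, and for each $\nu$:
\begin{itemize}
\item[\rm(i)] the family of symbols $(\bS_{\alpha,\nu}(w))_\alpha$ is generically irreducible;
\item[\rm(ii)] for all but finitely many $w_0\in S^1$, the $k_\nu$ constant families $(\bS_{\alpha,\nu}(\zeta w_0))_\alpha$ with $\zeta^{k_\nu}=1$ are pairwise unitarily inequivalent.
\end{itemize}
In any decomposition with these properties, none of the $R$ blocks can be split further by holomorphic para-unitary matrices. Up to order, the indices $k_\nu$ are unique, and the symbols are unique up to a rotation $w\mapsto\zeta w$ with $\zeta^{k_\nu}=1$ and a holomorphic para-unitary equivalence in $w$. If the entries of the $\bA_\alpha$ are algebraic functions, then $\bU$ and $\bV$ can be chosen algebraic.
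\end{theorem}

\begin{proof}
Let $F=\cM_\CC$, or $F=\cN_\CC$ in the algebraic case. Split the family into irreducible blocks by Theorem~\ref{th:finest}, and collect the null ones in the zero block. For any other block take $\bH$ as in Lemma~\ref{le:form}(a). Its eigenvalues lie in $\cM$, or in $\cN$, and hence in some $F_L$. Lemma~\ref{le:form}(b) brings the block to the form $([\bS_\alpha]_k)$ with property (i).

By Lemma~\ref{le:comm} the commutant of the block is $F[\bH]$, which has dimension $k$. Over $\cM$ the block is the direct sum \eqref{eq:diag} of $k$ families, and the scalars on the summands already account for $k$ dimensions. So there is no nonzero module map between two different summands, and $(\star)$ gives (ii).

Conversely, suppose that a block satisfies (i) and (ii). A nonzero module map between two irreducible constant families is a multiple of a unitary matrix, by Schur's lemma. So \eqref{eq:diag} and $(\star)$ show that the commutant of the block over $\cM_\CC$ has dimension $k$. It contains a copy of the field $\cM_\CC[\bPi]$ and hence equals it. The block is therefore irreducible over $\cM_\CC$.

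By Theorem~\ref{th:finest}(a), the blocks of two such decompositions can be matched in equivalent pairs $([\bS_\alpha]_k)$, $([\bS'_\alpha]_{k'})$. Apply the Jordan--H\"older theorem over $\cM$ to \eqref{eq:diag}. It gives $k=k'$ and an isomorphism between the modules of $(\bS'_\alpha(w))$ and $(\bS_\alpha(\zeta w))$, for some $\zeta$ with $\zeta^k=1$. Their words have equal traces, so Theorem~\ref{th:finest}(b), applied in the variable $w$, shows that they are equivalent.
\end{proof}

For one matrix the symbols are scalars $s_\nu$, and (ii) says that $|s_\nu|^2$ is exactly $k_\nu$-multiplexed. We thus recover \cite[Theorem 4]{B24}, together with its uniqueness and optimality. The families for which scalar symbols suffice have a simple description.

\begin{corollary}
All symbols in \eqref{eq:joint} are scalar if and only if $\bA_\alpha\bA_\beta^P\bA_\gamma=\bA_\gamma\bA_\beta^P\bA_\alpha$ for all $\alpha,\beta,\gamma$.
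\end{corollary}

\begin{proof}
The identity holds for the family if and only if it holds for all its symbols, and scalars satisfy it. Conversely, let a non-null irreducible constant family $(\bS_\alpha)$ satisfy it. Using the identity and then its adjoint,
$$\bS_\alpha^H\bS_\beta\bS_\gamma^H\bS_\eta=\bS_\alpha^H\bS_\eta\bS_\gamma^H\bS_\beta=\bS_\gamma^H\bS_\eta\bS_\alpha^H\bS_\beta .$$
So the matrices $\bS_\alpha^H\bS_\beta$ commute and have a common eigenvector $\bv$. By irreducibility $\bS_\alpha\bv\neq0$ for some $\alpha$, and then $\bS_\alpha^H\bS_\alpha\bv=a\bv$ with $a>0$. For every $\beta$, the vector $a\bS_\beta\bv=\bS_\alpha\bS_\alpha^H\bS_\beta\bv$ is a multiple of $\bS_\alpha\bv$. Hence $\CC\bS_\alpha\bv\oplus\CC\bv$ is a submodule, and the size is $1\times1$.
\end{proof}

\begin{example}
Consider
$$\bA_1=\begin{pmatrix}1&0&0&0\\0&0&1&0\end{pmatrix},\qquad \bA_2=\begin{pmatrix}0&1&z^{-1}&0\\1&0&0&1\end{pmatrix}.$$
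Since $\bA_1\bA_1^P=\bI$ and $\bA_2\bA_2^P=2\bI$, neither matrix has multiplexed singular values. Yet $\bA_i=[\bS_i]_2$ with $\bS_1=(1,\ 0)$ and $\bS_2=(w^{-1},\ 1)$. These two rows are independent at every $w$, which gives (i). The invariant $\bS_2\bS_1^P=w^{-1}$ separates $w$ from $-w$, which gives (ii). So the pair is a single block with $k=2$: joint multiplexing need not be visible in any member of the family. \hfill$\triangle$
\end{example}

\section{Real Pseudo-Circulant Decomposition}

For real coefficients the squared singular values are permuted by the reflection $\Omega\mapsto-\Omega$ as well as by the shift. The three kinds of fields in Lemma~\ref{le:galois} then give three kinds of blocks.

\begin{theorem}\label{th:real}
Let $F=\cM_\RR$ or $F=\cN_\RR$, and let $(\bA_\alpha)$ be a family over $F$. There are para-unitary $\bU,\bV$ over $F$, hence holomorphic and with real Laurent coefficients, such that $(\bU^P\bA_\alpha\bV)$ is the direct sum of a zero block and of blocks of the kinds
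$$([\bS_\alpha]_{k,1}),\qquad([\bS_\alpha]_{k,-1}),\qquad([\bT_\alpha^\RR]_{k,1}).$$
Here the $\bS_\alpha(w)$ have real coefficients, and $(\bS_\alpha)$ and $(\bT_\alpha)$ are generically irreducible. These blocks are irreducible over $F$, and unique up to order and equivalence over $F$.

For a single matrix the symbols $\bS$ and $\bT$ are scalars. In that case a factorization \eqref{eq:source} with real coefficients and only blocks of the form \eqref{eq:pc} exists if and only if every squared singular value has a shift that is an even function of $\Omega$.
\end{theorem}

\begin{proof}
Every eigenvalue of a para-Hermitian matrix over $F$ lies in some $F_L$. So the first part follows from Theorem~\ref{th:finest}(a) and Lemma~\ref{le:form}.

If a scalar symbol $s(w)$ has real coefficients, with $w=e^{j\Omega/k}$, then $ss^P$ is even in $\Omega$. By \eqref{eq:diag}, the squared singular values of $[s]_{k,1}$ are its shifts. The condition is therefore necessary, whatever the sizes of the blocks.

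Conversely, assume the condition and let $\bB$ be a non-null irreducible block of the matrix. By Theorem~\ref{th:finest}(c) we may take $\bH=\diag(\bB\bB^P,\bB^P\bB)$ in Lemma~\ref{le:form}. It has an even eigenvalue $\lambda$. Since $\lambda$ is real, $\rho\lambda=\lambda$, so $F(\lambda)$ is of type (I) by Lemma~\ref{le:galois}. Thus $\bB$ is equivalent over $F$ to some $[s]_{k,1}$.
\end{proof}

\begin{example}
The real matrices
$$\begin{pmatrix}1&-z^{-1}\\1&1\end{pmatrix}=[1+w^{-1}]_{2,-1},\qquad
\begin{pmatrix}1&-z^{-1}\\z^{-1}&1\end{pmatrix}=(1+jz^{-1})^\RR$$
have squared singular values $2\pm2\sin(\Omega/2)$ and $2\pm2\sin\Omega$ respectively. None of these is even, so neither matrix has a real factorization \eqref{eq:source}.

The first matrix is not equivalent to a block of the third kind, since in size $2\times2$ such a block has $2\pi$ periodic squared singular values. The second admits no block of the second kind, since such a block has a squared singular value that is symmetric about $\Omega=\pi$. Both new kinds are therefore needed. \hfill$\triangle$
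\end{example}

\section{Algebraic and Rational Factors}

For rational data, Theorems~\ref{th:joint} and~\ref{th:real} give algebraic factors. We now determine exactly which algebraic functions are needed. Let $\cX\subset\cM$ be the set of all shifts of the functions
$$\tr\big(\bS_{\alpha_1,\nu}^P\bS_{\beta_1,\nu}\cdots\bS_{\alpha_n,\nu}^P\bS_{\beta_n,\nu}\big),\qquad w=e^{j\Omega/k_\nu},\quad n\ge1,$$
formed with the symbols of \eqref{eq:joint}. By the uniqueness in Theorem~\ref{th:joint}, $\cX$ depends only on the family. For one matrix it consists of the powers of the nonzero squared singular values. Let $F_{\min}$ be the smallest $P$-stable field that contains $\KK(z)$ and the $\KK$-components of all elements of $\cX$.

\begin{theorem}\label{th:field}
Let $(\bA_\alpha)$ be a family over $\KK(z)$ with no poles on $S^1$. Assume that $\KK=\CC$, or that $\KK=\RR$ and the family has one member. Then $F_{\min}$ is a finite extension of $\KK(z)$. Moreover, let $F$ be any $P$-stable field with $\KK(z)\subseteq F\subseteq\cM_\KK$. The decomposition of Theorem~\ref{th:joint} (for $\KK=\CC$) or of Theorem~\ref{th:real} (for $\KK=\RR$) can be achieved with $\bU,\bV$ over $F$ if and only if $F\supseteq F_{\min}$.
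\end{theorem}

\begin{proof}
By \eqref{eq:joint} and \eqref{eq:diag}, the module of the family over $\cM$ is a direct sum of simple modules, namely the null ones and those of the shifted symbols. Call these modules the \emph{branches}. The trace of a word on a branch is an integer or an element of $\cX$, and every element of $\cX$ arises in this way.

\emph{Finiteness.} The words of the family span a finite-dimensional space of matrices over $\KK(z)$, and the trace on a branch is a $\KK(z)$-linear function on this space. So $\cX$ spans a finite-dimensional space over $\KK(z)$. By Theorem~\ref{th:joint}, $\cX\subset\cN$. Components are $\KK(z)$-linear and preserve algebraicity. Hence $F_{\min}$ is a finite extension of $\KK(z)$, and it is admissible.

\emph{Necessity.} Suppose that $\bU,\bV$ are over $F$. Then the symbols of the decomposition are over $F_L$ for some $L$, and $F_L$ is stable under $P$ and $\tau$. For $\KK=\CC$ this gives $\cX\subset F_L$ at once.

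For a single matrix, with either $\KK$, use \eqref{eq:diag} and the fact that $(x+jy)^\RR$ is unitarily similar to $\diag(x+jy,x-jy)$. They show that every nonzero squared singular value has the form $ss^P$ with $s\in F_L$, whatever the sizes of the blocks. So again $\cX\subset F_L$. By \eqref{eq:comp}, $F\supseteq F_{\min}$.

\emph{Sufficiency.} We may take $F=F_{\min}$, so that $\cX\subset F_L$ for a common multiple $L$ of the $k_\nu$. Split the family into irreducible blocks over $F$ by Theorem~\ref{th:finest}, and fix a non-null one. Its commutant $\fD$ is commutative, by Lemma~\ref{le:comm} or by Theorem~\ref{th:finest}(c). Hence $\fD=F[\bH]$, with $\bH$ as in Lemma~\ref{le:form}(a).

On a finite-dimensional simple module, every linear map that commutes with the commutant comes from the acting algebra; this is the density theorem \cite[Chapter XVII, \S3]{L02}. Since $\bH$ commutes with $\fD$, it is an $F$-linear combination of words in the block.

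Let $\lambda\in\cM$ be an eigenvalue of $\bH$. Its eigenspace over $\cM$ is a submodule. It contains a simple submodule, of dimension $e\ge1$ say, which is isomorphic to a branch by the Jordan--H\"older theorem. Taking the trace of $\bH$ on this submodule expresses $e\lambda$ as an $F$-linear combination of integers and elements of $\cX$. Thus $\lambda\in F_L$, and Lemma~\ref{le:form}(b) brings the block to the required form over $F$.

By $(\star)$, the commutant of the block over $\cM_\KK$ still has dimension $[F(\lambda):F]$. So it is a copy of the field $\Delta$ in the proof of Lemma~\ref{le:form}, with $F$ replaced by $\cM_\KK$, and the block stays irreducible over $\cM_\KK$. For $\KK=\CC$, property (ii) follows from this dimension as in the proof of Theorem~\ref{th:joint}.
\end{proof}

\begin{corollary}
A rational matrix $\bA(z)$ with no poles on $S^1$ has a factorization \eqref{eq:source} with rational $\bU,\bC,\bV$ if and only if its squared singular values lie in $\CC(z^{1/L})$ for some $L$. If this holds and $\bA$ has real coefficients, then the factors in Theorem~\ref{th:real} can be taken over $\RR(z)$.
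\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:field} and \eqref{eq:comp} to $F=\KK(z)$, for which $F_L=\CC(z^{1/L})$.
\end{proof}

\begin{example}
Let $p=(1+z)/2$ and let $r$ be as in Example~\ref{ex:r}, so that $r^2=1+pp^P$. The matrix
$$\bA(z)=\begin{pmatrix}1&1+z^{-1}\\0&1\end{pmatrix}$$
has the $2$-multiplexed singular values $\sigma_\pm=r\pm\cos(\Omega/2)$, and
$$\sigma_\pm^2=2+\cos\Omega\pm z^{-1/2}(1+z)\,r .$$
For $\KK=\CC$ we get $F_{\min}=\CC(z,r)$, the function field of an elliptic curve. So there is no rational factorization \eqref{eq:source}, but there is one that involves only $r$. Indeed, $r^2=1+pp^P$ gives $\bA\bV=\bU\bC$ and $\bU^P\bU=\bV^P\bV=\bI$ for
$$\bU=\frac1{\sqrt2\,r}\begin{pmatrix}1-jr&-jp^P\\-p&r-j\end{pmatrix},\qquad
\bC=\begin{pmatrix}r&z^{-1}p\\p&r\end{pmatrix},\qquad
\bV=\frac1{\sqrt2\,r}\begin{pmatrix}r-j&-p^P\\-jp&1-jr\end{pmatrix}.$$
These factors come from dividing the singular vector $(1,\ z^{1/2}\sigma_+)^T$ by $1+j\sigma_+$ instead of by $\sqrt{1+\sigma_+^2}$. \hfill$\triangle$
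\end{example}

\section{Conclusions}

The pseudo-circulant SVD extends to any family of matrices of a common size that are holomorphic on $S^1$, and it is then the finest joint decoupling. Multiplexing is the only thing that separates it from the decoupling available at a generic single frequency. Real coefficients can be kept at the cost of two further kinds of blocks. For rational data the factors can be taken algebraic, and for complex families or single real matrices they can be taken in the field that the spectral invariants already force.

Two questions are not treated here. For real families with several members the commutant may be noncommutative, and our description of the smallest field does not cover that case. Also, our use of Witt's theorem gives no bound on the number of poles of the factors. Such a bound would be a first step towards computing them exactly.

\end{document}
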